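\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Luk}{\textup{\L}}
\newcommand{\LP}{\Luk(\neg)}
\newcommand{\LB}{\Luk\odot\Luk}
\newcommand{\BD}{\mathsf{BD}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Name}{\mathrm{Name}}
\newcommand{\IE}{\mathrm{IE}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\f}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nv}{\mathsf{v}}
\newcommand{\nE}{\mathsf{e}}

\begin{document}
\title{Belief based on piecewise linear aggregation of inconsistent information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Belief based on piecewise linear aggregation}
\institute{}
\maketitle

\begin{abstract}
B\'ilkov\'a, Frittella, Majer and Nazari gave a finitely strongly complete two-layer logic for belief obtained as a weighted average of probabilities over Belnap-Dunn logic. We extend their theorem to all aggregation strategies that are continuous, piecewise linear with rational coefficients, and commute with adding a constant. These include the minimum, maximum and median of a fixed number of sources. The result holds for both of their \L ukasiewicz-based upper logics. Within this class we determine when finitely many axiom and rule schemes, each sound in every model, are enough: exactly when the strategy is a weighted average. For strategies composed of minima and maxima, and the bilattice upper logic, one rule with fresh variables restores a finite calculus.
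\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
An agent who consults several sources has to turn their reports into one degree of belief. The laws her beliefs obey depend on how she does it. If she averages probabilities, she obtains a probability. If she follows the most cautious source, or discards the outliers, she usually does not, and the laws may even depend on the number of sources. We ask what these laws are when the reports can be incomplete and contradictory, and when they have a finite presentation.

\emph{Incomplete and contradictory} information is the subject of Belnap-Dunn logic $\BD$ \cite{Belnap,Dunn}, whose probability theory is developed in \cite{KMR}. B\'ilkov\'a, Frittella, Majer and Nazari \cite{BFMN} placed these probabilities in the two-layer framework of \cite{FHM,Hajek,CN}, where events are described in one logic and beliefs about them in another. Their main theorem is finite strong completeness for the weighted average, with an expansion $\LP$ of \L ukasiewicz logic on the upper layer. They also proposed a bilattice upper logic, which they left unaxiomatized, and the strategies $\Min$ and $\Max$. For these strategies their calculus is proved complete only for the wider class of monotone assignments compatible with negation. Later work \cite{BFKMN,BFKM} adds the Baaz operator, a Nelson-style upper logic, belief functions and complexity bounds.

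\emph{Sets of probabilities} have been studied mostly over classical events. Halpern and Pucella \cite{HP} axiomatize upper probabilities by an infinite family of covering axioms, which goes back to Anger and Lembcke \cite{AL}. Marchioni \cite{Marchioni} gives a two-layer fuzzy logic for them, and Corsi et al.\ \cite{CFGH} express lower probabilities with an additional S5 modality. These logics treat suprema and infima, and they do not fix the number of measures.

\emph{Finite axiomatizability} is known to fail for some qualitative notions, such as comparative probability \cite{IIMM} and measurable majorities \cite{MP}. The general method, due to Scott and Suppes \cite{SS}, is to build a non-representable structure whose small parts are all representable. We follow this method, with a new construction.

\begin{example}[A panel of three]\label{ex:panel}
Three experts report, separately, their evidence for and against each claim. An editor takes the median of the three numbers, so that no single expert can push her to an extreme. Her beliefs need not be additive, and need not be lower or upper probabilities. Given only her beliefs, can we check that they come from such a panel? We will see that no test comparing boundedly many beliefs at a time can do so.
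\end{example}

In what follows, a strategy is a continuous, rational piecewise linear function of $n$ reports that commutes with adding a constant. Premises and conclusions are formulas of the upper layer, with a single belief modality. We prove three results.
\begin{enumerate}
\item Every strategy has an explicit calculus that is finitely strongly complete for the intended models with $n$ sources, over either upper logic (Theorem~\ref{th:complete}).
\item Over the bilattice upper logic, every strategy composed of minima and maxima has a finite such calculus, if one rule with fresh variables is allowed (Theorem~\ref{th:finite}).
\item With ordinary schemes, sound in every model, a strategy has a finite calculus if and only if it is a weighted average. For all other strategies even infinitely many schemes fail to give all valid formulas, if the number of belief atoms per scheme is bounded (Theorem~\ref{th:dichotomy}).
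\end{enumerate}
The first result, and the negative part of the third, also hold for $\Min$ and $\Max$ with an unspecified finite number of sources.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
We describe the two upper logics first, then the probabilities on the lower layer, and finally the strategies.

\subsection{Two expansions of \L ukasiewicz logic}
\L ukasiewicz logic $\Luk$ is evaluated in $[0,1]$, with $a\to b=\min\{1,1-a+b\}$, ${\sim}a=1-a$ and designated value $1$. Its usual calculus is \emph{finitely strongly complete}: for finite sets of premises, derivability coincides with preservation of designated values \cite{Hajek}. We call its formulas \emph{terms}. There are terms for $\min$, $\max$, $a\,\&\,b=\max\{0,a+b-1\}$, and $(a\equiv b)=1-|a-b|$.

By McNaughton's theorem \cite{McN}, every function $\min\{1,\max\{0,1+b-\sum_j b_jy_j\}\}$ with integer coefficients is computed by a term. So every non-strict rational linear inequality $I$ has a term $[I]$ that takes value $1$ exactly where $I$ holds.

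Both upper logics of \cite{BFMN} use pairs $a=(a^+,a^-)\in[0,1]^2$ as values, with $\neg a=(a^-,a^+)$.

\medskip\noindent
\textit{I. The logic $\LP$.} Its other connectives are
\[
{\sim}a=(1-a^+,1-a^-),\qquad a\to b=(a^+\to b^+,\max\{0,b^--a^-\}),
\]
and only $(1,0)$ is designated. It has a finite calculus that is sound and finitely strongly complete for this matrix \cite[Lemma 2]{BFMN}. By induction, each term $t$ satisfies
\begin{equation}\label{eq:term}
t(a_1,\dots,a_m)=\bigl(t(a_1^+,\dots,a_m^+),\ 1-t(1-a_1^-,\dots,1-a_m^-)\bigr).
\end{equation}
Hence $\partial a={\sim}\neg a=(1-a^-,1-a^+)$ is an automorphism fixing $(1,0)$.

\medskip\noindent
\textit{II. The bilattice logic $\LB$.} Its algebra is a product residuated bilattice \cite{JR}. The connectives $\wedge,\vee,\sqcap,\sqcup$ act on the two coordinates as $(\min,\max)$, $(\max,\min)$, $(\min,\min)$, $(\max,\max)$ respectively. Moreover, $0=(0,0)$ and
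\[
a\supset b=(a^+\to b^+,\ a^+\,\&\,b^-).
\]
A value $a$ is designated if $a^+=1$. In this logic we always read terms with $\supset$ for $\to$ and $\alpha\supset0$ for ${\sim}\alpha$. The first coordinate of a term is then again given by~\eqref{eq:term}.

As a calculus for $\LB$, take the axioms of $\Luk$ in $\{\supset,0\}$, modus ponens, and
\begin{align*}
\alpha\circ\beta&\equiv\min(\alpha,\beta)&&\text{for }\circ\in\{\wedge,\sqcap\},\\
\alpha\circ\beta&\equiv\max(\alpha,\beta)&&\text{for }\circ\in\{\vee,\sqcup\},\\
\neg(\alpha\circ\beta)&\equiv\min(\neg\alpha,\neg\beta)&&\text{for }\circ\in\{\vee,\sqcap\},\\
\neg(\alpha\circ\beta)&\equiv\max(\neg\alpha,\neg\beta)&&\text{for }\circ\in\{\wedge,\sqcup\},\\
\neg(\alpha\supset\beta)&\equiv\alpha\,\&\,\neg\beta,&&\neg\neg\alpha\equiv\alpha,\qquad\neg0\equiv0.
\end{align*}
This is the familiar way to axiomatize a strong negation; compare the Nelson-style logic of \cite{BFKMN}.

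\begin{lemma}\label{lem:upper}
This calculus is sound and finitely strongly complete for $\LB$.
\end{lemma}
\begin{proof}
Soundness follows by computing first coordinates. Suppose $\Gamma\nvdash\alpha$ with $\Gamma$ finite. Let $\Delta$ consist of the displayed axioms whose left side is $\gamma$ or $\neg\gamma$, for a subformula $\gamma$ of $\Gamma,\alpha$. Regard every formula other than $0$ and implications as an atom of $\Luk$. Completeness of $\Luk$ gives a valuation $v$ with value $1$ on $\Gamma\cup\Delta$ and $v(\alpha)<1$. Put $e(A)=(v(A),v(\neg A))$ for the genuine atoms $A$. Induction, using $\Delta$, gives $e(\gamma)=(v(\gamma),v(\neg\gamma))$ for all subformulas $\gamma$. Thus $e$ designates $\Gamma$ and not $\alpha$.\qed
\end{proof}

\subsection{Belnap-Dunn logic and non-standard probabilities}
Formulas $\f,\psi,\dots$ of $\BD$ are built from countably many variables by $\wedge,\vee,\neg$, without constants. A \emph{state} $w$ is labelled by an arbitrary set of literals. It \emph{supports} $\f$, written $w\Vdash\f$, if the negation normal form of $\f$ is true when exactly the literals in the label are counted as true. Support is preserved when the label grows. Negative support of $\f$ means support of $\neg\f$. We have $\f\vdash_\BD\psi$ iff every state supporting $\f$ supports $\psi$. Over finitely many variables there are finitely many formulas up to equivalence.

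A \emph{source} on a finite set $W$ of states is a mass function $m:W\to[0,1]$ with sum $1$. Its \emph{probability} is $p(\f)=\sum_{w\Vdash\f}m(w)$.

\begin{proposition}[{\cite[Theorem 4]{KMR}}]\label{prop:KMR}
Let $p$ map the formulas in finitely many given variables to $[0,1]$. Suppose that $\f\vdash_\BD\psi$ implies $p(\f)\le p(\psi)$, and that $p(\f\vee\psi)+p(\f\wedge\psi)=p(\f)+p(\psi)$. Then $p$ is the probability of a source on the set of all sets of literals in these variables.
\end{proposition}

For a tuple $\bar\f=(\f_1,\dots,\f_m)$, each state determines a vector in $\{0,1\}^m$ recording which $\f_j$ it supports. Let $Z(\bar\f)$ be the convex hull of these vectors. Its points are exactly the tuples $p(\bar\f)$ given by sources, and all of them are realized on one finite set of states.

\subsection{Aggregating probabilities}
Write $\one=(1,\dots,1)$.

\begin{definition}\label{def:strategy}
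A \emph{strategy} for $n$ sources is a function $F:[0,1]^n\to[0,1]$ such that
\begin{enumerate}
\item its graph is a finite union of nonempty convex polytopes $Q_1,\dots,Q_N$ with rational vertices;
\item $F(x+t\one)=F(x)+t$ whenever both arguments lie in $[0,1]^n$.
\end{enumerate}
\end{definition}
The first condition says that $F$ is continuous and piecewise linear with rational coefficients. The second forces $F(0,\dots,0)=0$, and so $F(t\one)=t$. In particular, an affine strategy is a weighted average: its constant term is $0$, and its coefficients are nonnegative with sum $1$.

\begin{example}
Weighted averages and ordered weighted averages with rational weights are strategies. So are trimmed means and, more generally, Choquet integrals with respect to normalized rational capacities. A \emph{lattice strategy} is one composed from its arguments by $\min$ and $\max$, like the median of Example~\ref{ex:panel}.
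\end{example}

An \emph{assignment} is any map $f$ from $\BD$ formulas to $[0,1]$. Let $\A_F$ be the set of assignments
\[
f(\f)=F(p_1(\f),\dots,p_n(\f))
\]
given by $n$ sources on a finite set of states. Let $\A_\Min$ and $\A_\Max$ be the unions, over all $n$, of these sets for the $n$-ary minimum and maximum. We call each of the sets $\A_F$, $\A_\Min$, $\A_\Max$ a \emph{semantics}. All weighted averages, with rational weights or not, give the same set, namely the probabilities of a single source.

The \emph{dual} of an assignment is $f^\partial(\f)=1-f(\neg\f)$. The dual of a strategy is the strategy $F^\partial(x)=1-F(\one-x)$. Relabel each state by the literals whose complements were absent from its label. The new state supports $\f$ iff the old one does not support $\neg\f$. It follows that
\[
\A_F^\partial=\A_{F^\partial},\qquad \A_\Min^\partial=\A_\Max .
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
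\section{Two-layer logics}
Upper formulas $\alpha,\beta,\dots$ are built from \emph{belief atoms} $B\f$ by the connectives of $\LP$ or of $\LB$. An assignment $f$ evaluates them by
\[
\|B\f\|_f=(f(\f),f(\neg\f)).
\]
For a semantics $\A$, we write $\Gamma\vDash_\A\alpha$ if every $f\in\A$ that designates all members of $\Gamma$ designates $\alpha$. For averages, minima and maxima these are the intended models of \cite{BFMN}.

If $f\in\A$, then $\|B\f\|_{f^\partial}=\partial\|B\f\|_f$. So over $\LP$ a semantics and its dual have the same consequence relation. The bilattice logic can tell them apart: there, $Bq,Br\vDash B(q\wedge r)$ holds for $\A_\Min$ and fails for $\A_\Max$.

\subsection{Logics of aggregated belief}
Fix a tuple $\bar\f=(\f_1,\dots,\f_m)$ and let $Z=Z(\bar\f)$. We define the \emph{coherence terms} of a semantics for $\bar\f$. Their variable $y_j$ stands for the belief in $\f_j$.

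For $\A_F$, consider a map $c:\{1,\dots,m\}\to\{1,\dots,N\}$, which chooses a linear piece of $F$ for each formula. A \emph{$c$-bound} is a rational inequality
\[
\sum_{j\le m}b_jy_j\le\sum_{j\le m}d_j+\sum_{i\le n}k_i
\]
for which there are rationals $a_{ij}$ such that
\begin{itemize}
\item[(a)] $b_jy\le d_j+\sum_i a_{ij}x_i$ for every $j$ and every $(x,y)\in Q_{c(j)}$;
\item[(b)] $\sum_j a_{ij}z_j\le k_i$ for every $i$ and every $z\in Z$.
\end{itemize}
It is enough to check these conditions at vertices. Thus (a) concerns only the strategy, and (b) is a truth-table condition in $\BD$. The coherence terms of $\A_F$ are the terms $\max_c[I_c]$, where one $c$-bound $I_c$ is chosen for each $c$.

For $\A_\Max$ we adapt the covering axioms of \cite{AL,HP}. Its coherence terms are $[\,by_l\le k+\sum_j a_jy_j\,]$, where $l\le m$, the coefficients are rational, $b,a_j\ge0$, and the inequality holds on $Z$. For $\A_\Min$, replace $\le$ by $\ge$ in this inequality.

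\begin{lemma}\label{lem:coherence}
Let $\A$ be a semantics. All its coherence terms for $\bar\f$ have value $1$ at $f(\bar\f)$, for every $f\in\A$. Conversely, there is a finite set of them such that every $y\in[0,1]^m$ at which they have value $1$ equals $f(\bar\f)$ for some $f\in\A$.
\end{lemma}
\begin{proof}
Let $\A=\A_F$ and $f\in\A$. Choose $c$ with $(p_1(\f_j),\dots,p_n(\f_j),f(\f_j))\in Q_{c(j)}$ for all $j$. Summing (a) over $j$ and applying (b) to each source shows that $f(\bar\f)$ satisfies every $c$-bound. This gives the first claim.

For the converse, fix $c$. Let $D_c$ consist of the pairs $(x-z,y)$, where $x,z$ are $n\times m$ matrices, $(x_{1j},\dots,x_{nj},y_j)\in Q_{c(j)}$ for all $j$, and every row of $z$ lies in $Z$. This is a nonempty rational polytope. So it is the set of solutions $(u,y)$ of finitely many rational inequalities
\[
\sum_j b_jy_j-\sum_{i,j}a_{ij}u_{ij}\le b,
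\]
in each of which we may take $b$ to be the maximum of the left side on $D_c$. That maximum is $\sum_jd_j+\sum_ik_i$, where
\[
d_j=\max_{(x,y)\in Q_{c(j)}}\Bigl(b_jy-\sum_ia_{ij}x_i\Bigr),\qquad k_i=\max_{z\in Z}\sum_ja_{ij}z_j .
\]
Setting $u=0$ therefore gives a finite nonempty set $\mathcal I_c$ of $c$-bounds. If $y$ satisfies all of them, then $(0,y)\in D_c$, with witnesses $x=z$. The rows of $z$ come from $n$ sources, which aggregate to $y$.

Now take the terms $\max_c[I_c]$ for all choices $I_c\in\mathcal I_c$. If $y$ violated a member of each $\mathcal I_c$, one of these terms would have value below $1$ at $y$. So this finite set is as required.

Let $\A=\A_\Max$. For the first claim, apply the inequality to a source attaining the maximum at $\f_l$. For the converse, consider the rational polyhedra
\[
Y_l=\{z+u: z\in Z,\ u\ge0,\ u_l=0\}\qquad(l\le m).
\]
Each is defined by finitely many rational inequalities $0\le k+\sum_ja_jy_j$. They hold on $Z$ and have $a_j\ge0$ for $j\ne l$, so they yield coherence terms. If $y$ lies in every $Y_l$, there are points $z^l\in Z$ with $z^l\le y$ and $z^l_l=y_l$. The maximum of the corresponding $m$ sources is $y$. For $\A_\Min$ the argument is the same with $u\le0$.\qed
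\end{proof}

A \emph{coherence formula} is $t(B\f_1,\dots,B\f_m)$, where $t$ is a coherence term for $\bar\f$.

\begin{example}
Let $F$ be the maximum of two sources. Of three formulas, two attain their maximum at the same source. Up to repeated disjuncts, this gives the coherence formula
\[
\max_{1\le j<l\le3}\,[\,B\f_j+B\f_l\le1+B(\f_j\wedge\f_l)\,].
\]
Its first coordinate can be below $1$ when there are three sources.
\end{example}

The calculus $\mathsf C(\A)$ consists of the calculus of the upper logic, the axiom
\[
\neg B\f\equiv B\neg\f,\tag{Neg}
\]
and the following axioms:
\begin{itemize}
\item over $\LB$, all coherence formulas of $\A$;
\item over $\LP$, all formulas $\max(\beta,{\sim}\neg\gamma)$, where $\beta,\gamma$ are coherence formulas of $\A$.
\end{itemize}

\begin{theorem}\label{th:complete}
Let $\A$ be $\A_F$ for a strategy $F$, or $\A_\Min$, or $\A_\Max$. Over either upper logic, and for every finite set $\Gamma\cup\{\alpha\}$ of upper formulas,
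\[
\Gamma\vdash_{\mathsf C(\A)}\alpha\quad\text{iff}\quad\Gamma\vDash_\A\alpha .
\]
\end{theorem}
\begin{proof}
Let $f\in\A$. The two sides of (Neg) have the same value under $f$. Coherence formulas have first coordinate $1$ by Lemma~\ref{lem:coherence}. Over $\LP$ it follows that ${\sim}\neg\gamma$ has second coordinate $0$, so $\max(\beta,{\sim}\neg\gamma)$ has value $(1,0)$ by~\eqref{eq:term}. This proves soundness.

Suppose $\Gamma\nvdash\alpha$. Choose a tuple $\bar\f$ that includes $\f$ and $\neg\f$ for each atom $B\f$ of $\Gamma,\alpha$. Let $\Delta$ be the finite set of coherence formulas that Lemma~\ref{lem:coherence} provides for $\bar\f$. We claim that some evaluation $e$ of the belief atoms designates $\Gamma$ and the instances of (Neg) for the atoms of $\Gamma,\alpha$, does not designate $\alpha$, and has $e(\beta)^+=1$ for all $\beta\in\Delta$.

Over $\LB$ this follows from Lemma~\ref{lem:upper}. Over $\LP$, completeness of the upper logic gives an $e$ with the first two properties that designates $\max(\beta,{\sim}\neg\gamma)$ for all $\beta,\gamma\in\Delta$. Either $e(\beta)^+=1$ for all $\beta\in\Delta$, or $(\partial e(\gamma))^+=1$ for all $\gamma\in\Delta$. In the second case replace $e$ by $\partial\circ e$, which designates the same formulas.

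By Lemma~\ref{lem:coherence}, some $f\in\A$ has $f(\f_j)=e(B\f_j)^+$ for all $j$. For each atom $B\f$ of $\Gamma,\alpha$, (Neg) gives $e(B\f)^-=e(B\neg\f)^+=f(\neg\f)$. Thus $e(B\f)=\|B\f\|_f$, and $f$ designates $\Gamma$ but not $\alpha$.\qed
\end{proof}

Finitely many non-modal premises, required to hold in all states, can be added without changing the proof. One computes $Z(\bar\f)$ from the states supporting them, and treats the resulting axioms as conclusions of rules with these premises.

\subsection{Finite calculi for averages and lattice strategies}
Coherence formulas mention arbitrarily many events. For lattice strategies we can avoid them by using fresh variables as names for the sources. Rules of this kind go back to Gabbay \cite{Gabbay}. Adding one modality per source was suggested in \cite{BFMN}; here such modalities will be defined from $B$.

Let $\mathsf M$ consist of the upper calculus, (Neg), and
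\[
B\f\to B\psi\quad\text{whenever }\f\vdash_\BD\psi.\tag{Mon}
\]
For a map $C$ from $\BD$ formulas to belief atoms, let $\IE(C)$ be the scheme
\[
\bigl(C(\f\vee\psi)\to C\psi\bigr)\equiv\bigl(C\f\to C(\f\wedge\psi)\bigr).
\]
If $C$ is monotone, this expresses in the first coordinate the equation of Proposition~\ref{prop:KMR}.

For the rest of this construction we work over $\LB$. Let $F$ be a lattice strategy. We discard the arguments on which it does not depend. If one is left, $F$ is a weighted average, so assume $n\ge2$. For $S\subseteq\{1,\dots,n\}$, let $\nu(S)\in\{0,1\}$ be the value of $F$ at the characteristic vector of $S$. Then $\nu$ is monotone, and induction on the construction of $F$ gives
\begin{equation}\label{eq:level}
F(x)\ge t\quad\text{iff}\quad\nu(\{i:x_i\ge t\})=1\qquad(0<t\le1).
\end{equation}
So $\nu$ depends on every $i$, and we can fix $S_i\not\ni i$ with $\nu(S_i)=0$ and $\nu(S_i\cup\{i\})=1$. For formulas $\bar q=(q_1,\dots,q_n)$ put, omitting empty disjunctions,
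\begin{gather*}
\theta_S=\bigvee_{j\in S}q_j\vee\bigvee_{j<l}(q_j\wedge q_l),\qquad
B_i\f=B\Bigl((\f\wedge q_i)\vee\bigvee_{j\in S_i}q_j\Bigr),\\
\Name(\bar q)=\{B\theta_S:\nu(S)=1\}\cup\{B\theta_S\supset0:\nu(S)=0\}.
\end{gather*}

\begin{lemma}\label{lem:names}
If $f\in\A_F$ designates $\Name(\bar q)$, then its sources can be renumbered, without changing $f$, so that $\|B_i\f\|_f^+=p_i(\f)$ for all $i$ and $\f$.
\end{lemma}
\begin{proof}
Say that a state has \emph{type} $j$ if it supports $q_j$ and no other $q_l$. For each $i$, choose any state $w_i$ of positive mass in source $i$. For every $S$,
\[
\{i:p_i(\theta_S)=1\}\subseteq\{i:w_i\Vdash\theta_S\}\subseteq\{i:p_i(\theta_S)>0\}.
\]
We have $f(\theta_S)=\nu(S)$. By~\eqref{eq:level}, $\nu$ is $1$ on the left set if $\nu(S)=1$, and $0$ on the right set if $\nu(S)=0$. Hence
\begin{equation}\label{eq:nu}
\nu(\{i:w_i\Vdash\theta_S\})=\nu(S).
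\end{equation}
The formulas $\theta_{S_j}$ and $\theta_{S_j\cup\{j\}}$ differ in support only at states of type $j$. So~\eqref{eq:nu} shows that each type occurs among the $w_i$. Thus $w_i$ has type $\pi(i)$ for a permutation $\pi$.

If we change the choice of one $w_i$ and keep the others, all types must still occur. So every state of positive mass in source $i$ has type $\pi(i)$. By~\eqref{eq:nu}, $\nu(\pi^{-1}S)=\nu(S)$. By~\eqref{eq:level}, we may therefore give source $i$ the number $\pi(i)$ without changing $f$.

Now source $l$ gives the argument of $B_i\f$ probability $p_i(\f)$ if $l=i$, probability $1$ if $l\in S_i$, and probability $0$ otherwise. By~\eqref{eq:level}, $F$ maps this vector to $p_i(\f)$.\qed
\end{proof}

The calculus $\mathsf N(F)$ extends $\mathsf M$ by the following rules, where $F$ is written as a term.
\begin{itemize}
\item[] (N1) From $\Name(\bar q)$ infer any instance of $\IE(B_i)$, for $i\le n$.
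\item[] (N2) From $\Name(\bar q)$ infer $B\f\equiv F(B_1\f,\dots,B_n\f)$.
\item[] (Fresh) If $\Gamma,\Name(\bar q)\vdash\alpha$, where $q_1,\dots,q_n$ are distinct variables not occurring in $\Gamma,\alpha$, then $\Gamma\vdash\alpha$.
\end{itemize}

\begin{theorem}\label{th:finite}
The following calculi are sound and finitely strongly complete for $\vDash_{\A_F}$:
\begin{enumerate}
\item $\mathsf M+\IE(B)$, over either upper logic, if $F$ is a weighted average;
\item $\mathsf N(F)$, over $\LB$, if $F$ is any other lattice strategy.
\end{enumerate}
\end{theorem}
Over $\LP$, the first item is the theorem of \cite{BFMN}, with a different form of one axiom.
\begin{proof}
We begin with the second item. (Mon) is sound because $F$ is monotone, and (N1) and (N2) are sound by Lemma~\ref{lem:names}. For (Fresh), take a model designating $\Gamma$ but not $\alpha$. Form $n$ copies of its states and move source $i$ to copy $i$. Let $q_j$ be supported exactly on copy $j$. The values of $\Gamma,\alpha$ do not change. Moreover $p_i(\theta_S)$ is $1$ for $i\in S$ and $0$ otherwise, so $\Name(\bar q)$ is designated.

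Suppose $\Gamma\nvdash\alpha$ with $\Gamma$ finite. Then $\Gamma,\Name(\bar q)\nvdash\alpha$ for fresh $\bar q$. Fix a nonempty finite set of variables containing those of $\Gamma,\alpha$. Let $\Phi$ be a finite set of formulas in these variables that meets every equivalence class and contains $\f,\neg\f$ for each atom $B\f$ of $\Gamma,\alpha$. Let $\Delta$ consist of
\begin{itemize}
\item the instances of (Neg) for those atoms;
\item the conclusions of (N1) and (N2) for $\f,\psi\in\Phi$;
\item the instances $B_i\chi\to B_i\chi'$ of (Mon), where $\chi\vdash_\BD\chi'$ and each of $\chi,\chi'$ is a member of $\Phi$, or a conjunction or disjunction of two members.
\end{itemize}
The finite set $\Delta$ is derivable from $\Name(\bar q)$. By completeness of the upper logic, some evaluation $e$ designates $\Gamma\cup\Delta$ but not $\alpha$.

For each $i$, the values $e(B_i\f)^+$ with $\f\in\Phi$ define a function $p_i$ on equivalence classes that satisfies the hypotheses of Proposition~\ref{prop:KMR}. So the $p_i$ come from $n$ sources on one set of states. Let $f\in\A_F$ be their aggregate. By (N2), $e(B\f)^+=f(\f)$ on $\Phi$. By (Neg), $e$ and $\|\cdot\|_f$ agree on the atoms of $\Gamma,\alpha$. Hence $\Gamma\nvDash_{\A_F}\alpha$.

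In the first item, $\A_F$ is the set of probabilities of one source. It is closed under duals, so soundness over $\LP$ follows from soundness in the first coordinate and~\eqref{eq:term}. Completeness is proved as above, with one source, $B_1=B$, and no names.\qed
\end{proof}

\subsection{Finitely axiomatizable logics of belief}
We now show that a calculus of the ordinary kind cannot replace $\mathsf N(F)$, and that the same obstruction is present for every nonlinear strategy.

A \emph{scheme of width $k$} has finitely many premises, possibly none, and a conclusion. They are built by the upper connectives from metavariables $X_1,X_2,\dots$ and from $B\xi_1,\dots,B\xi_k$. The scheme also specifies an arbitrary set of $k$-tuples of $\BD$ formulas that may be substituted for $\xi_1,\dots,\xi_k$. Any upper formulas may be substituted for the $X_h$. The set of permitted tuples can express both the shape of the formulas, as in $\IE(B)$, and premises in the lower logic, as in (Mon).

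A scheme is \emph{sound} for $\A$ if each instance $\Gamma/\alpha$ satisfies $\Gamma\vDash_\A\alpha$. Any finite set of schemes has bounded width. The rule (Fresh) is not a scheme, as it discharges premises.

\begin{lemma}\label{lem:criterion}
Let $\A$ be a semantics. Suppose that for arbitrarily large $K$ there is an assignment $f$ such that
\begin{enumerate}
\item on any $K$ formulas, $f$ agrees with some member of $\A$;
\item for some tuple $\bar\psi$, the point $f(\bar\psi)$ is not in the closure of $\{h(\bar\psi):h\in\A\cup\A^\partial\}$.
\end{enumerate}
Then, over either upper logic, no set of sound schemes of bounded width derives all formulas valid in $\A$.
\end{lemma}
\begin{proof}
Let $k$ bound the widths, and choose $f$ for some $K\ge2k$. Take an open rational box around $f(\bar\psi)$ that misses the set in condition~2. Its complement is a finite union of closed rational half-spaces $I$. Let $t$ be the maximum of the terms $[I]$, and let $\beta=t(B\bar\psi)$. For $h\in\A$ we have $t(h(\bar\psi))=t(h^\partial(\bar\psi))=1$. By~\eqref{eq:term}, $\beta$ is valid in $\A$ over either upper logic. But $f$ does not designate $\beta$.

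It remains to show that each instance of a scheme preserves designation under $f$. Let the instance substitute $\f_j$ for $\xi_j$ and $\gamma_h$ for $X_h$. Take a model whose assignment belongs to $\A$ and agrees with $f$ on all $\f_j$ and $\neg\f_j$. Choose distinct variables $r_h$ not occurring in the $\f_j$.

There is a source $m'$, on the sets of literals in the $r_h$, that gives $(r_h,\neg r_h)$ the pair of probabilities $\|\gamma_h\|_f$: include the literals independently. Take the product of the two sets of states, reading the $r_h$ from the second factor, and replace each source $m_i$ by $m_i\times m'$. All sources now agree on $r_h$ and $\neg r_h$. So the resulting $g\in\A$ satisfies
\[
\|Br_h\|_g=\|\gamma_h\|_f,\qquad\|B\f_j\|_g=\|B\f_j\|_f .
\]
The instance with $Br_h$ in place of $\gamma_h$ preserves designation under $g$. Its premises and conclusion have the same values under $g$ as those of the original instance have under $f$.\qed
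\end{proof}

For a nonlinear strategy we will construct a family of assignments that all satisfy condition~1. The family will have more free parameters than $n$ sources can supply, and this will give condition~2. The parameters are attached to the cycles of a graph.

We identify a graph $G$ with the set of its vertices, written as singletons, and its edges. Its subgraphs are the subsets that contain the endpoints of each of their edges, and $|H|$ counts both vertices and edges. Let $\nv(H)$ and $\nE(H)$ be the separate counts. For $s\ge4$ put
\[
\delta(H)=(s-1)\nv(H)-(s-2)\nE(H).
\]
We use three immediate facts:
\begin{itemize}
\item $\delta(H\cup H')+\delta(H\cap H')=\delta(H)+\delta(H')$;
\item a cycle of length $l$ has $\delta=l$;
\item a forest with $j\ge1$ edges has $\delta\ge s-1+j$.
\end{itemize}
The next lemma is an application of the deletion method of Erd\H{o}s \cite{Erdos}.

\begin{lemma}\label{lem:graph}
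For all $s\ge4$ and $R,n\ge1$ there is a finite graph $G$ with more than $n(1+|G|)$ cycles of length $s$, in which every subgraph with at least one edge and at most $R$ vertices has $\delta\ge s$.
\end{lemma}
\begin{proof}
Fix $C>0$ with $C^{s-1}>sn$. On $z$ vertices, choose edges independently with probability $Cz^{-(s-2)/(s-1)}$. As $z\to\infty$, the expected numbers of edges and of $s$-cycles are asymptotic to
\[
\frac C2\,z^{s/(s-1)}\qquad\text{and}\qquad\frac{C^s}{2s}\,z^{s/(s-1)}.
\]
The expected number of copies of a fixed graph $H$ is $O(z^{\delta(H)/(s-1)})$.

Call a subgraph \emph{bad} if it has an edge, at most $R$ vertices, and $\delta\le s-1$. Delete all edges of all bad subgraphs. The remaining graph $G$ has no bad subgraph.

An $s$-cycle $T$ is destroyed only if it shares an edge with a bad $H$. Then $H\cap T$ is $T$ or a forest with an edge, so $\delta(H\cap T)\ge s=\delta(T)$. Hence $\delta(H\cup T)\le s-1$. Thus $T$ lies in a subgraph with at most $R+s$ vertices and $\delta\le s-1$. There are finitely many isomorphism types of these. Each has $O(z)$ copies in expectation, and each copy contains boundedly many cycles. So the expected number of destroyed $s$-cycles is $O(z)$.

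As $C^s/(2s)>nC/2$, for large $z$ the expected number of $s$-cycles of $G$ exceeds the expectation of $n(1+|G|)$. Some outcome is therefore as required.\qed
\end{proof}

Fix $K,n\ge1$. Put $s=K+3$ and $R=(K+2)s$, and take $G$ from Lemma~\ref{lem:graph}. Let $\D$ be its set of $s$-cycles, and put $L=2s(1+|G|)$. Call a subgraph \emph{special} if it is empty, a single vertex, a single edge with its endpoints, or a member of $\D$. For $\epsilon\in[0,1/K]^\D$ define
\[
g_\epsilon(H)=\begin{cases}
2s&\text{if $H$ is empty},\\
3&\text{if $H$ is a single vertex},\\
1&\text{if $H$ is a single edge with its endpoints},\\
\epsilon_H&\text{if }H\in\D,\\
0&\text{if $H$ is not special}.
\end{cases}
\]

\begin{lemma}\label{lem:local}
For every $\epsilon\in[0,1/K]^\D$ and all subgraphs $H_1,\dots,H_K$ there is $\omega:G\to[-L,L]$ such that
\[
g_\epsilon(H_j)=\max\Bigl\{0,\ 2s+\sum_{\sigma\in H_j}\omega(\sigma)\Bigr\}\qquad(j\le K).
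\]
\end{lemma}
\begin{proof}
Let $U$ be the union of the special graphs among the $H_j$. It has at most $R$ vertices. Put
\[
\ell_0(H)=2s-(2s-3)\nv(H)+(2s-5)\nE(H).
\]
On the four kinds of special graphs, $\ell_0$ takes the values $2s$, $3$, $1$, $0$.

First, we show that $\ell_0(H)\le-1$ for every non-special $H\subseteq U$. Write $\nv=\nv(H)$ and $\kappa=\nE(H)-\nv(H)$. Then
\[
\ell_0(H)=2s-2\nv+(2s-5)\kappa,\qquad\delta(H)=\nv-(s-2)\kappa .
\]
\begin{itemize}
\item If $\kappa\ge1$, then $\delta(H)\ge s$ gives $\nv\ge s+(s-2)\kappa$, so $\ell_0(H)\le-\kappa$.
\item If $\kappa=0$, then $H$ contains a cycle, whose length is at least $s$. If $\nv=s$, then $H$ would be that cycle, and so special. Hence $\nv>s$ and $\ell_0(H)\le-2$.
\item If $\kappa=-1$, then $\nv\ge3$, as $H$ is not a single vertex or edge. So $\ell_0(H)=5-2\nv\le-1$.
\item If $\kappa\le-2$, then $\nv\ge2$, so $\ell_0(H)\le6-2s\le-2$.
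\end{itemize}

Second, distinct $T,T'\in\D$ share at most one edge. Otherwise $T\cap T'$ would be a forest with $\delta\ge s+1$. Then $\delta(T\cup T')\le s-1$, although $T\cup T'$ has at most $2s\le R$ vertices.

So if $T\in\D$ is among the $H_j$, each special $H_l\ne T$ contains at most one edge of $T$. Since $s>K$, we can choose an edge $\sigma_T$ of $T$ that lies in no special $H_l\ne T$.

Give the vertices of $U$ weight $-(2s-3)$ and its edges weight $2s-5$. Add $\epsilon_T$ to the weight of each chosen edge $\sigma_T$. Give every element of $G\setminus U$ weight $-L$. Call this function $\omega$, and put $\ell(H)=2s+\sum_{\sigma\in H}\omega(\sigma)$.

If $H_j$ is special, then $\ell(H_j)=g_\epsilon(H_j)$ by the choice of the $\sigma_T$. If $H_j\subseteq U$ is not special, then $\ell(H_j)\le-1+K\cdot(1/K)=0$. If $H_j\not\subseteq U$, then it is not special, and $\ell(H_j)\le2s+2s|G|-L=0$.\qed
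\end{proof}

We now translate subgraphs into $\BD$. Let $G$ be any finite graph with vertex set $V$, where $|V|\ge3$. Take a variable $q_v$ for each $v\in V$, and for each subgraph $H$ put
\[
\psi_H=\bigvee_{\sigma\in H\cup\{\emptyset\}}\ \bigwedge_{v\in V\setminus\sigma}q_v .
\]
For an arbitrary state $w$, let $\sigma(w)=\{v\in V:w\nVdash q_v\}$. As $H\cup\{\emptyset\}$ is closed under subsets, $w\Vdash\psi_H$ iff $\sigma(w)\in H\cup\{\emptyset\}$. Hence every source, on any set of states, satisfies
\begin{equation}\label{eq:dimension}
p(\psi_H)=\mu_\emptyset+\sum_{\sigma\in H}\mu_\sigma\qquad\text{for all }H,
\end{equation}
where $\mu_\sigma$ is the mass of $\{w:\sigma(w)=\sigma\}$. So all these probabilities depend linearly on $1+|G|$ numbers.

In the other direction, let $W_G$ consist of the following states:
\begin{itemize}
\item $w_\top$, labelled by all literals, and $w_\bot$, labelled by none;
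\item for each $\sigma\in G$, a state $w_\sigma$ labelled by $\{q_v:v\in V\setminus\sigma\}$.
\end{itemize}
Every formula is supported by $w_\top$, and none by $w_\bot$. Since support is preserved when labels grow,
\[
H_\f=\{\sigma\in G:w_\sigma\Vdash\f\}
\]
is a subgraph for every $\f$. Moreover, $H_{\psi_H}=H$.

\begin{theorem}\label{th:dichotomy}
Let $F$ be a strategy. Over either upper logic, the following are equivalent.
\begin{enumerate}
\item $F$ is a weighted average.
\item Some finite set of sound schemes is finitely strongly complete for $\vDash_{\A_F}$.
\item Some set of sound schemes of bounded width derives all formulas valid in $\A_F$.
\end{enumerate}
For $\A_\Min$ and $\A_\Max$ there is no set of schemes as in~3.
\end{theorem}
\begin{proof}
Theorem~\ref{th:finite} gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose that $F$ is not a weighted average. We verify the hypotheses of Lemma~\ref{lem:criterion}.

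\smallskip\noindent\emph{A bend of $F$.}
The function $F$ is continuous and not affine, so it is not affine on some segment inside $(0,1)^n$. Its restriction to that segment has finitely many linear pieces. So there are $x^*\in(0,1)^n$, a vector $u_0$, and reals $a$ and $b\ne0$ such that
\[
F(x^*+ru_0)=F(x^*)+ar+b\max\{0,r\}
\]
for small $|r|$. Put $u=(u_0-a\one)/|b|$, and let $\varsigma$ be the sign of $b$. By condition~2 of Definition~\ref{def:strategy}, there is $\rho>0$ such that
\begin{equation}\label{eq:bend}
F(x^*+t\one+ru)=F(x^*)+t+\varsigma\max\{0,r\}\qquad(|t|,|r|\le\rho).
\end{equation}

\noindent\emph{The assignments.}
Given $K$, take $s,G,\D,L$ as in Lemma~\ref{lem:local}, with $n$ the number of sources. Choose $\eta>0$ with $\eta L|u_i|\le1$ for all $i$. For $\tau>0$ and $\omega:G\to[-L,L]$, define masses on $W_G$ by
\[
m_i(w_\top)=x_i^*+2s\tau\eta u_i,\qquad m_i(w_\sigma)=\tau(1+\eta u_i\omega(\sigma)),
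\]
and put the remaining mass on $w_\bot$. We have $0\le m_i(w_\sigma)\le2\tau$ and $0<x_i^*<1$. So we can fix $\tau$, independently of $\omega$, so small that each $m_i$ is a source and
\[
\tau|G|\le\rho,\qquad\tau\eta(2s+L|G|)\le\rho .
\]
For $\epsilon\in[0,1/K]^\D$ define
\[
f_\epsilon(\f)=F(x^*)+\tau|H_\f|+\varsigma\tau\eta\,g_\epsilon(H_\f).
\]

\noindent\emph{Every $f_\epsilon$ satisfies condition 1.}
Given $\f_1,\dots,\f_K$, take $\omega$ from Lemma~\ref{lem:local} for the subgraphs $H_{\f_j}$. The corresponding sources satisfy
\[
(p_1(\f),\dots,p_n(\f))=x^*+\tau|H_\f|\,\one+\tau\eta\Bigl(2s+\sum_{\sigma\in H_\f}\omega(\sigma)\Bigr)u .
\]
By~\eqref{eq:bend}, their aggregate agrees with $f_\epsilon$ on each $\f_j$. In particular, $f_\epsilon$ takes values in $[0,1]$.

\smallskip\noindent\emph{Some $f_\epsilon$ satisfies condition 2.}
Let $\bar\psi=(\psi_T)_{T\in\D}$. By~\eqref{eq:dimension}, the points $h(\bar\psi)$ with $h\in\A_F$ lie in the image of a piecewise linear map of $n(1+|G|)$ real parameters. The same holds for $\A_F^\partial=\A_{F^\partial}$. Since $n(1+|G|)<|\D|$, all these points lie in a finite union of proper affine subspaces of $\mathbb R^\D$. That union is closed and has empty interior. But
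\[
f_\epsilon(\psi_T)=F(x^*)+2s\tau+\varsigma\tau\eta\,\epsilon_T ,
\]
so the points $f_\epsilon(\bar\psi)$ fill a cube of full dimension. One of them lies outside the union. This proves $3\Rightarrow1$.

\smallskip\noindent\emph{Unboundedly many sources.}
Here we cannot count parameters, and we use a different assignment. Let $K\ge3$, and let $G$ have $K+1$ vertices and no edges, so that its subgraphs correspond to the subsets of $V$. Put $f(\f)=0$ if $H_\f=\emptyset$, $f(\f)=1$ if $H_\f=V$, and $f(\f)=1-1/K$ otherwise.

Given $\f_1,\dots,\f_K$, choose vertices $v_j$, with $v_j\notin H_{\f_j}$ whenever $H_{\f_j}\ne V$. Let one source be the average of the $K$ point masses at the states $w_{\{v_j\}}$. For each nonempty $H_{\f_j}$, add a source with mass $1-1/K$ at $w_{\{v\}}$ for some $v\in H_{\f_j}$, and mass $1/K$ at $w_\bot$. The maximum of these sources agrees with $f$ on all $\f_j$.

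Fix distinct vertices $v',v''$. By~\eqref{eq:dimension}, every source satisfies
\[
Kp(\psi_V)\le\sum_{v\in V}p(\psi_{V\setminus\{v\}}),\qquad
p(\psi_{\{v'\}})+p(\psi_{\{v''\}})\le1+p(\psi_\emptyset).
\]
The first inequality passes to maxima of sources, and the second to minima. The assignment $f$ violates both, since $(K+1)(1-1/K)<K$ and $2-2/K>1$. So Lemma~\ref{lem:criterion} applies to $\A_\Max$, with the tuple of all $\psi_H$. It applies to $\A_\Min$ with $f^\partial$ and the tuple of all $\neg\psi_H$.\qed
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:criterion} is unchanged if further truth-functional connectives on $[0,1]^2$ are added to the upper logic. So the negative part of Theorem~\ref{th:dichotomy} also holds with truth constants, or with the Baaz operator used in \cite{BFKMN,BFKM}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and further directions}
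The completeness theorem of \cite{BFMN} extends from weighted averages to all strategies in the sense of Definition~\ref{def:strategy}, for the intended models and over both upper logics. Among these strategies, finite axiomatizability by sound schemes characterizes the weighted averages. This can be compared with McConway's characterization of averages among the pooling methods that return probabilities \cite{McConway}. Our hypothesis puts no such requirement on the result of aggregation: it asks only that its laws can be presented finitely.

Three questions remain open. We obtained a finite calculus with a fresh-variable rule only for lattice strategies, and only over the bilattice logic. We do not know whether every strategy has one.

Next, the proof of Theorem~\ref{th:dichotomy} uses that the events form a lattice without complements. It does not settle the corresponding classification over classical events.

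Finally, commutation with adding a constant is what turns a bend of $F$ into nonnegative masses in that proof. The classification of piecewise linear aggregation functions without this property needs a different argument.

\begin{thebibliography}{99}
\bibitem{AL} Anger, B., Lembcke, J.: Infinitely subadditive capacities as upper envelopes of measures. Z. Wahrscheinlichkeitstheorie verw. Gebiete 68, 403--414 (1985)

\bibitem{Belnap} Belnap, N.D.: A useful four-valued logic. In: Modern Uses of Multiple-Valued Logic. Reidel (1977)

\bibitem{BFKM} B\'ilkov\'a, M., Frittella, S., Kozhemiachenko, D., Majer, O.: Two-layered logics for probabilities and belief functions over Belnap--Dunn logic. Math. Struct. Comput. Sci. 35, e1 (2025)

\bibitem{BFKMN} B\'ilkov\'a, M., Frittella, S., Kozhemiachenko, D., Majer, O., Nazari, S.: Reasoning with belief functions over Belnap--Dunn logic. Ann. Pure Appl. Logic 175(9), 103338 (2024)

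\bibitem{BFMN} B\'ilkov\'a, M., Frittella, S., Majer, O., Nazari, S.: Belief based on inconsistent information. In: DaL\'i 2020. Springer (2020). arXiv:2003.12906

\bibitem{CN} Cintula, P., Noguera, C.: Modal logics of uncertainty with two-layer syntax: a general completeness theorem. In: WoLLIC 2014. Springer (2014)

\bibitem{CFGH} Corsi, E.A., Flaminio, T., Godo, L., Hosni, H.: A modal logic for uncertainty: a completeness theorem. In: ISIPTA 2023, PMLR 215, 119--129 (2023)

\bibitem{Dunn} Dunn, J.M.: Intuitive semantics for first-degree entailments and `coupled trees'. Philos. Stud. 29, 149--168 (1976)

\bibitem{Erdos} Erd\H{o}s, P.: Graph theory and probability. Canad. J. Math. 11, 34--38 (1959)

\bibitem{FHM} Fagin, R., Halpern, J.Y., Megiddo, N.: A logic for reasoning about probabilities. Inf. Comput. 87, 78--128 (1990)

\bibitem{Gabbay} Gabbay, D.M.: An irreflexivity lemma with applications to axiomatizations of conditions on tense frames. In: Aspects of Philosophical Logic. Reidel (1981)

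\bibitem{Hajek} H\'ajek, P.: Metamathematics of Fuzzy Logic. Kluwer (1998)

\bibitem{HP} Halpern, J.Y., Pucella, R.: A logic for reasoning about upper probabilities. J. Artif. Intell. Res. 17, 57--81 (2002)

\bibitem{IIMM} Ibeling, D., Icard, T., Mierzewski, K., Moss\'e, M.: Probing the quantitative-qualitative divide in probabilistic reasoning. arXiv:2307.05659 (2023)

\bibitem{JR} Jansana, R., Rivieccio, U.: Residuated bilattices. Soft Comput. 16, 493--504 (2012)

\bibitem{KMR} Klein, D., Majer, O., Rafiee Rad, S.: Probabilities with gaps and gluts. J. Philos. Logic 50(5), 1107--1141 (2021)

\bibitem{Marchioni} Marchioni, E.: Representing upper probability measures over rational \L ukasiewicz logic. Mathware Soft Comput. 15 (2008)

\bibitem{McConway} McConway, K.J.: Marginalization and linear opinion pools. J. Amer. Statist. Assoc. 76, 410--414 (1981)

\bibitem{McN} McNaughton, R.: A theorem about infinite-valued sentential logic. J. Symb. Logic 16, 1--13 (1951)

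\bibitem{MP} Moss, L.S., Pedersen, A.P.: Measurable majorities are not finitely axiomatizable. arXiv:2606.25954 (2026)

\bibitem{SS} Scott, D., Suppes, P.: Foundational aspects of theories of measurement. J. Symb. Logic 23, 113--128 (1958)
\end{thebibliography}
\end{document}
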